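# THE MINIMAL SUBDIFFERENTIALS WITH EXACT CALCULUS FOR LIPSCHITZ FUNCTIONS ON BANACH SPACES

Claude

*Autonomous unpublished manuscript*

We determine how far the Fréchet subdifferential of Lipschitz functions must be enlarged to obtain an exact (pointwise) calculus. Call a subdifferential of locally Lipschitz functions on Banach spaces *exact* if its values are weak\* closed subsets of Clarke's subdifferential and it obeys Fermat's rule, the sum rule, and chain rules for affine and for finite-dimensional Lipschitz inner mappings. Neither robustness nor convexity is assumed. We attach an exact subdifferential to each free ultrafilter on $\mathbb N$ and prove that every exact subdifferential contains one of these. The minimal exact subdifferentials correspond bijectively to the minimal closed shift-invariant subsets of $\beta\mathbb N\setminus\mathbb N$. There are $2^{\mathfrak c}$ of them, none is Borel, and there is no least one. They all coincide on directionally differentiable functions. We also characterize the families of Lipschitz functions on which some exact subdifferential reduces to the weak\* closure of the Fréchet subdifferential.

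*Keywords:* Variational analysis; Fréchet and limiting subgradients; Exact calculus; Minimal subdifferentials; Ultrafilters; Difference programming

*Mathematics Subject Classification 2020:* Primary: 49J52; Secondary: 54D80, 90C26

## 1 Introduction

This paper asks how small a subdifferential can be if its calculus is to be *exact*, that is, to consist of inclusions involving only the point under consideration. The natural starting object is the *Fréchet subdifferential* of a function $\varphi$ on a Banach space $X$,

$$\widehat\partial\varphi(\bar x):=\big\{x^*\in X^*\,\big|\ \varphi(x)\ge\varphi(\bar x)+\langle x^*,x-\bar x\rangle-o(\|x-\bar x\|)\big\}.\tag{1.1}$$

It contains $0$ at every local minimizer, but it violates the sum rule

$$\partial(\varphi_1+\varphi_2)(\bar x)\subset\partial\varphi_1(\bar x)+\partial\varphi_2(\bar x).\tag{1.2}$$

Mordukhovich, Nam and Yen [13] showed that part of an exact calculus survives in every Banach space. Their basic result is

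$$\widehat\partial(\varphi_1-\varphi_2)(\bar x)\subset\bigcap_{x^*\in\widehat\partial\varphi_2(\bar x)}\big[\widehat\partial\varphi_1(\bar x)-x^*\big]\quad\text{if }\ \widehat\partial\varphi_2(\bar x)\ne\emptyset,\tag{1.3}$$

and they obtained chain, product and quotient rules under similar nonemptiness assumptions; see [4] for later work in this direction. To remove such assumptions one has to enlarge (1.1). Each added subgradient weakens the resulting optimality conditions, so the enlargement should be as small as possible.

The classical answer concerns *robust* subdifferentials, those closed under limits in the base point. Under natural axioms the smallest of them are Mordukhovich's limiting subdifferential and Ioffe's approximate subdifferential, depending on the setting; see Ioffe [6, 9], Mordukhovich and Shao [14], and also [12, 18]. But robustness builds the limiting construction into the hypotheses, and exact calculus does not require it. The subdifferential of Michel and Penot [11] and the nonconvex linear generalized gradient of Treiman [17] are not robust, satisfy (1.2), and can be strictly smaller than the limiting subdifferential. See also Ioffe [8] for multiplier rules with small subdifferentials, and [1] for an exact calculus whose values are directed sets rather than subsets of $X^*$. The minimality theorems just cited do not say how far this shrinking can go.

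Our goal is to settle this question for Lipschitz functions. Given a free ultrafilter $\mathcal U$ on $\mathbb N$, form the *blow-up*

$$\varphi_{\mathcal U}(u):=\lim_{n\to\mathcal U}\varphi_n(u),\qquad\varphi_n(u):=2^n\big[\varphi(\bar x+2^{-n}u)-\varphi(\bar x)\big].\tag{1.4}$$

When $\dim X<\infty$, put

$$\partial_{\mathcal U}\varphi(\bar x):=\operatorname{cl}\bigcup_{u\in X}\widehat\partial\varphi_{\mathcal U}(u).\tag{1.5}$$

In a general Banach space the same is done along finite-dimensional subspaces. Each $\partial_{\mathcal U}$ is exact in the sense of Definition 2.2. The main result, Theorem 4.3, is the converse:

*For every exact subdifferential $\partial$ there is a single ultrafilter $\mathcal U$ such that $\partial_{\mathcal U}\varphi(\bar x)\subset\partial\varphi(\bar x)$ for all spaces, all locally Lipschitz functions, and all points.*

This yields a complete list of the minimal exact subdifferentials (Theorem 4.4) and shows that every Borel exact subdifferential can be shrunk further (Theorem 4.5). For a difference of convex functions on $\mathbb R^m$, the smallest possible value is obtained by applying the right-hand side of (1.3) to all pairs of faces exposed by a common direction (Corollary 5.3).

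Rule (1.3) also shows where the difficulty lies. For $\varphi(x)=\min\{x,0\}$ it allows any one number in $[0,1]$ to stand in for the subdifferential of $\varphi$ at $0$ when estimating Fréchet subgradients of sums. Nevertheless both endpoints turn out to be unavoidable. Our main tool is to compare many decompositions of one function. We write $\max_jy_j+\min_jy_j$ on $\mathbb R^N$ in $N$ ways as a composition with a threshold function, and we use the flat part of the threshold to isolate the behavior of a given function on a cone.

Some ingredients are borrowed. The closest relative of (1.5) is Treiman's construction [17], which keeps only limits of subgradients whose defining inequalities hold on a scale comparable to the distance from $\bar x$. The reduction to finite-dimensional subspaces is Ioffe's [7]. Ultrafilter blow-ups are standard in metric geometry [10], and the number of minimal sets in $\beta\mathbb N\setminus\mathbb N$ is classical [2, 5].

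Section 2 contains the axioms and the known facts we need. Section 3 develops the calculus of $\partial_{\mathcal U}$, and Section 4 proves the classification. Section 5 draws consequences for Fréchet subgradients and difference programming. Notation follows [12, 15]. We write $s_+:=\max\{s,0\}$, and $\mathbb B_L$ is the closed unit ball of a space $L$.

## 2 Basic Definitions and Preliminaries

Let $\varphi\colon X\to\mathbb R$ be Lipschitz around $\bar x$. The *Clarke subdifferential* $\partial_C\varphi(\bar x)$ [3] and the *Michel–Penot subdifferential* $\partial_{MP}\varphi(\bar x)\subset\partial_C\varphi(\bar x)$ are the weak\* compact convex sets with support functions

$$v\mapsto\limsup_{x\to\bar x,\ t\downarrow0}\frac{\varphi(x+tv)-\varphi(x)}t,\qquad v\mapsto\sup_{u\in X}\limsup_{t\downarrow0}\frac{\varphi(\bar x+tu+tv)-\varphi(\bar x+tu)}t.$$

We use the identity $\partial_C(-\varphi)=-\partial_C\varphi$ and the following test. If $\varphi(x+tv)-\varphi(x)\ge ct$ for all $x$ near $\bar x$ and all small $t>0$, then

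$$\langle x^*,v\rangle\ge c\quad\text{for every }x^*\in\partial_C\varphi(\bar x).\tag{2.1}$$

In particular, a Lipschitz constant in one group of variables bounds the corresponding component of every Clarke subgradient.

Let $\mathcal F(X)$ be the family of finite-dimensional subspaces of $X$. For $L\in\mathcal F(X)$, let $\widehat\partial_L\varphi(u)\subset L^*$ be the Fréchet subdifferential at $0$ of the function $x\mapsto\varphi(u+x)$ on $L$. The *approximate subdifferential* $\partial_A\varphi(\bar x)$ consists of those $x^*$ such that, for each $L$, the restriction $x^*|_L$ is a limit of elements $q_k\in\widehat\partial_L\varphi(x_k)$ with $x_k\to\bar x$. When $\dim X<\infty$, taking only $L=X$ gives the same set, the *limiting subdifferential* $\partial_M\varphi(\bar x)$. Its calculus is recalled from [15, Theorem 9.13, Corollary 10.9, Theorem 10.49].

**Proposition 2.1 (finite-dimensional limiting calculus).** *For locally Lipschitz functions and mappings on finite-dimensional spaces, $\partial_M$ has nonempty compact values, satisfies* (1.2), *and obeys the chain rule*

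$$\partial_M(\varphi\circ f)(\bar x)\subset\bigcup_{y^*\in\partial_M\varphi(f(\bar x))}\partial_M\langle y^*,f\rangle(\bar x).$$

**Definition 2.2 (exact subdifferentials).** Suppose that a weak\* closed set $\partial\varphi(\bar x)\subset X^*$ is assigned to every Banach space $X$, point $\bar x\in X$, and function $\varphi$ Lipschitz around $\bar x$. We call $\partial$ *exact* if the following hold.

**(E1)** $\partial\varphi(\bar x)\subset\partial_C\varphi(\bar x)$.

**(E2)** $0\in\partial\varphi(\bar x)$ whenever $\bar x$ is a local minimizer of $\varphi$.

**(E3)** The sum rule (1.2) holds.

**(E4)** $\partial(\varphi\circ f)(\bar x)\subset A^*\partial\varphi(f(\bar x))$ for every continuous affine mapping $f(x)=Ax+b$.

**(E5)** If $f$ acts between finite-dimensional spaces and is Lipschitz around $\bar x$, then for each $x^*\in\partial(\varphi\circ f)(\bar x)$ there is a convex set $S\subset\partial\varphi(f(\bar x))$ with

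$$x^*\in\operatorname{co}\bigcup_{y^*\in S}\partial_C\langle y^*,f\rangle(\bar x).$$

We write $\partial\subset\partial'$ if $\partial\varphi(\bar x)\subset\partial'\varphi(\bar x)$ for all $X$, $\varphi$ and $\bar x$. Minimality refers to this order.

Axiom (E5) covers both customary chain rules. The nonconvex rule corresponds to a singleton $S$. The convexified rule for convex-valued subdifferentials corresponds to $S=\partial\varphi(f(\bar x))$. Thus $\partial_A$, $\partial_C$ and $\partial_{MP}$ are all exact.

Everything below remains valid, with the same proofs, if the spaces range over any class containing all finite-dimensional ones, such as the Asplund spaces. We do use spaces of arbitrarily large finite dimension.

**Proposition 2.3 (first consequences of the axioms).** *Let $\partial$ be exact.*

(i) *The set $\partial\varphi(\bar x)$ depends only on the germ of $\varphi$ at $\bar x$, is invariant under translation of the variable, and satisfies $\partial(\varphi+x^*+c)(\bar x)=\partial\varphi(\bar x)+x^*$ for $x^*\in X^*$ and $c\in\mathbb R$.*

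(ii) *If $\bar x$ is a local minimizer of $\varphi$, then $\partial(\varphi+\psi)(\bar x)\cap\partial_C\psi(\bar x)\ne\emptyset$ for every $\psi$ Lipschitz around $\bar x$. In particular, $\partial$ has nonempty values.*

(iii) *If $g(z_1,\dots,z_k)=\sum_ig_i(z_i)$, then $\partial g(0)\subset\prod_i\partial g_i(0)$.*

**Proof.** For (i), apply (E1), (E3) and (E4) in both directions. For (ii), note that $0\in\partial\varphi(\bar x)\subset\partial(\varphi+\psi)(\bar x)-\partial_C\psi(\bar x)$. For (iii), use (E3) and apply (E4) to the coordinate projections. △

By (i) and Lipschitz extension, we may take functions to be globally Lipschitz when convenient.

## 3 Calculus of Ultrafilter Subgradients

We first construct the subdifferentials $\partial_{\mathcal U}$ in arbitrary Banach spaces. For a Lipschitz function $h\colon X\to\mathbb R$, put

$$R_L(h):=\operatorname{cl}\bigcup_{u\in X}\widehat\partial_Lh(u),\qquad R(h):=\big\{x^*\in X^*\,\big|\ x^*|_L\in R_L(h)\text{ for all }L\in\mathcal F(X)\big\}.$$

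The set $R_L(h)$ is compact and contains all limiting subgradients of the functions $h(u+\cdot)|_L$. We define

$$\partial_{\mathcal U}\varphi(\bar x):=R(\varphi_{\mathcal U}).\tag{3.1}$$

The blow-up (1.4) is Lipschitz on all of $X$, so this makes sense. Part (i) of the next lemma shows that (3.1) agrees with (1.5) in finite dimensions.

**Lemma 3.1 (calculus of subgradient ranges).** *For Lipschitz functions on Banach spaces the following hold.*

(i) *$R(h)$ is nonempty and weak\* compact, and $R(h)|_L=R_L(h)$ for every $L$.*

(ii) *$R(h_1+h_2)\subset R(h_1)+R(h_2)$.*

(iii) *Let $\Phi=A+\Phi_0\colon X\to Y$, where $A$ is bounded linear and $\Phi_0$ is Lipschitz with values in a finite-dimensional subspace. Then $R(h\circ\Phi)\subset\bigcup_{y^*\in R(h)}R(\langle y^*,\Phi\rangle)$.*

**Proof.** (i) Let $\ell$ be a Lipschitz constant of $h$. Clearly $R(h)$ is a weak\* closed subset of $\ell\mathbb B_{X^*}$. For $L\subset M$ we have $R_M(h)|_L=R_L(h)$. Indeed, "$\subset$" follows by restricting Fréchet subgradients, and "$\supset$" follows from Proposition 2.1 for the embedding $L\to M$. Given $q\in R_L(h)$, the sets

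$$\{x^*\in\ell\mathbb B_{X^*}\mid x^*|_L=q,\ x^*|_M\in R_M(h)\},\qquad M\supset L,$$

are therefore nonempty by the Hahn–Banach theorem. They are weak\* compact and decrease as $M$ grows. A common point lies in $R(h)$ and extends $q$.

(ii) Proposition 2.1 and (i) give $R_L(h_1+h_2)\subset[R(h_1)+R(h_2)]|_L$ for every $L$. Since $R(h_1)+R(h_2)$ is weak\* closed, the claim follows.

(iii) Fix $L\in\mathcal F(X)$ and let $M:=AL+\operatorname{span}\Phi_0(X)$. Then $\Phi(u+x)-\Phi(u)\in M$ for $u\in X$ and $x\in L$. By the finite-dimensional sum rule, the Hausdorff distance between $R_L(\langle y_1^*,\Phi\rangle)$ and $R_L(\langle y_2^*,\Phi\rangle)$ is at most $\operatorname{Lip}(\Phi)\,\|(y_1^*-y_2^*)|_M\|$. Hence

$$\Gamma_L:=\{(y^*,q)\mid y^*\in R(h),\ q\in R_L(\langle y^*,\Phi\rangle)\}$$

is weak\* compact. Apply Proposition 2.1 to the mapping $x\mapsto\Phi(u+x)-\Phi(u)$ from $L$ to $M$ and the function $h(\Phi(u)+\cdot)|_M$. Together with (i), this shows that the projection of $\Gamma_L$ to $L^*$ contains every $\widehat\partial_L(h\circ\Phi)(u)$, and hence contains $R_L(h\circ\Phi)$.

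For $x^*\in R(h\circ\Phi)$, the sets $\{y^*\mid(y^*,x^*|_L)\in\Gamma_L\}$ are thus nonempty, weak\* compact, and decreasing in $L$. Any common point is the required $y^*$. △

The next lemma transfers subgradients of a limit function to its approximants, on balls of a fixed radius.

**Lemma 3.2 (stability).** *Let functions $h_\alpha$ with a common Lipschitz constant converge pointwise to $h$ along a filter. Given $q\in R_L(h)$ and $\varepsilon>0$, there are $u\in X$, $r>0$, a set $J$ in the filter, and points $u_\alpha\in u+r\mathbb B_L$ for $\alpha\in J$, such that*

$$h_\alpha(u_\alpha+x)\ge h_\alpha(u_\alpha)+\langle q,x\rangle-\varepsilon\|x\|\quad\text{for all }x\in r\mathbb B_L.\tag{3.2}$$

*In particular, $h_\alpha(u_\alpha+\cdot)|_L$ has a limiting subgradient at $0$ within $\varepsilon$ of $q$.*

**Proof.** Choose $u$ with $\operatorname{dist}(q;\widehat\partial_Lh(u))<\varepsilon/2$. For small $r>0$,

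$$h(u+x)-\langle q,x\rangle+\varepsilon\|x\|\ge h(u)+\tfrac\varepsilon2\|x\|\quad\text{on }2r\mathbb B_L.$$

Let $x_\alpha$ minimize $h_\alpha(u+x)-\langle q,x\rangle+\varepsilon\|x\|$ over $2r\mathbb B_L$. The convergence is uniform on compact sets, so $\|x_\alpha\|\le r$ on some set $J$ in the filter. The triangle inequality gives (3.2) with $u_\alpha:=u+x_\alpha$. The last assertion follows from the sum rule for $\partial_M$. △

**Theorem 3.3 (exactness of ultrafilter subdifferentials).** *Let $\mathcal U$ be a free ultrafilter on $\mathbb N$, and let all functions and mappings be Lipschitz around the points in question.*

(i) *One has $\widehat\partial\varphi(\bar x)\subset\partial_{\mathcal U}\varphi(\bar x)\subset\partial_A\varphi(\bar x)\cap\partial_{MP}\varphi(\bar x)$. The set $\partial_{\mathcal U}\varphi(\bar x)$ reduces to the Gâteaux derivative when that exists, and to the subdifferential of convex analysis when $\varphi$ is convex.*

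(ii) *$\partial_{\mathcal U}$ satisfies the sum rule* (1.2).

(iii) *Let $f\colon X\to Y$ be the sum of a mapping Gâteaux differentiable at $\bar x$ and a mapping with values in a finite-dimensional subspace. Then*

$$\partial_{\mathcal U}(\varphi\circ f)(\bar x)\subset\bigcup_{y^*\in\partial_{\mathcal U}\varphi(f(\bar x))}\partial_{\mathcal U}\langle y^*,f\rangle(\bar x).$$

*In particular, $\partial_{\mathcal U}$ is exact.*

**Proof.** If $x^*\in\widehat\partial\varphi(\bar x)$, then $\varphi_{\mathcal U}\ge x^*$ with equality at $0$, so $x^*\in R(\varphi_{\mathcal U})$. Every quotient $[\varphi_{\mathcal U}(u+sv)-\varphi_{\mathcal U}(u)]/s$ with $s>0$ is bounded above by the support function of $\partial_{MP}\varphi(\bar x)$ at $v$. This gives the inclusion in $\partial_{MP}\varphi(\bar x)$. The inclusion in $\partial_A\varphi(\bar x)$ follows from Lemma 3.2 applied to the functions $\varphi_n$, because $\bar x+2^{-n}u_n\to\bar x$. In the Gâteaux differentiable case $\varphi_{\mathcal U}$ is linear, and in the convex case $\widehat\partial\varphi(\bar x)=\partial_C\varphi(\bar x)$. This proves (i).

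Blow-ups are additive, so (ii) follows from Lemma 3.1(ii).

In (iii), the difference quotients $f_n(u)$, defined as in (1.4), converge in norm along $\mathcal U$. Their limit $f_{\mathcal U}$ has the form required in Lemma 3.1(iii). Since $(\varphi\circ f)_n=\varphi_n\circ f_n$ and the $\varphi_n$ have a common Lipschitz constant, $(\varphi\circ f)_{\mathcal U}=\varphi_{\mathcal U}\circ f_{\mathcal U}$. Also $\langle y^*,f\rangle_{\mathcal U}=\langle y^*,f_{\mathcal U}\rangle$, and Lemma 3.1(iii) applies. △

Product, quotient, maximum and minimum rules follow from (iii) by choosing the outer function on $\mathbb R^2$.

## 4 Classification of Minimal Exact Subdifferentials

We now bound an arbitrary exact subdifferential from below. The first lemma extends Fermat's rule to functions that are minimized only relative to a cone.

**Lemma 4.1 (Fermat's rule along a cone).** *Let $\partial$ be exact and let $E$ be a finite-dimensional normed space. Let $G\colon E\times\mathbb R\to\mathbb R$ be Lipschitz around the origin with $G(0,0)=0$. Suppose that for some $\Lambda\ge0$ and $\eta\in[0,1]$ the following hold near the origin:*

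(a) *$G(x,t)\ge0$ if $t\ge\|x\|$;*

(b) *$|G(x,t)-G(x',t)|\le\Lambda\|x-x'\|$;*

(c) *$|G(x,t)-G(x,t')|\le\eta|t-t'|$ if $t,t'\ge\|x\|$.*

*Then $c:=\min\{\|a\|\mid(a,b)\in\partial G(0,0)\}$ satisfies $c\le(2\Lambda+4)\eta$.*

**Proof.** *Step 1: two representations of one function.* Define the threshold function

$$\rho(s,\tau):=\max\{s-\tau_+,0\}+\min\{s+\tau_+,0\}.$$

It satisfies

$$\rho(s,\tau)=s\ \text{ if }\tau\le0,\qquad\rho(s',\tau')\ge\rho(s,\tau)\ \text{ if }s'-s\ge|\tau'-\tau|.\tag{4.1}$$

Put $\widetilde G(x,t):=G(x,\max\{t,\|x\|\})$ and $D:=\widetilde G-G$. By (b) and (c), $\widetilde G$ is $\eta$-Lipschitz in $t$ and $(\Lambda+\eta)$-Lipschitz in $x$. Thus $D$ is $(2\Lambda+1)$-Lipschitz in $x$. With $\omega:=\min\{\tau,t-\|x\|\}$, define

$$K(x,t,s,\tau):=\widetilde G(x,t)+\rho(s,\omega)=G(x,t)+\rho\big(s+D(x,t),\omega\big).\tag{4.2}$$

The two expressions agree because $D=0$ when $t\ge\|x\|$, while $\omega<0$ otherwise. We claim that every $(a,b,\theta,\kappa)\in\partial K(0)$ satisfies

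$$|b|\le\eta+\theta\qquad\text{and}\qquad c\le\|a\|+(2\Lambda+2)\theta.\tag{4.3}$$

By (4.1) and the first expression in (4.2), the difference quotients of $K$ in the directions $(0,\pm1,1,0)$ are at least $-\eta$. So (E1) and (2.1) give the first inequality.

Next let $P:=\rho(s+D,\omega)$. Applying (E1), (E3) and (E4) to the second expression gives $(a_0,b_0)\in\partial G(0,0)$ with

$$(a-a_0,\,b-b_0,\,\theta,\,\kappa)\in\partial_CP(0).$$

By (4.1), $P$ is nondecreasing in each direction $(v,0,2\Lambda+2,0)$ with $\|v\|\le1$. Hence $\|a-a_0\|\le(2\Lambda+2)\theta$, and the second inequality follows.

*Step 2: a subgradient with a small coordinate.* For $N\ge2$ and $y\in\mathbb R^N$, put

$$m(y):=\max_jy_j+\min_jy_j,\qquad d(y):=\tfrac12\big(\max_jy_j-\min_jy_j\big),$$

$$H(x,y):=G\big(x,\|x\|+d(y)\big)+m(y).$$

By (a), the first summand of $H$ has a local minimum at the origin. By Proposition 2.3(ii), $\partial H(0,0)$ contains a Clarke subgradient of $(x,y)\mapsto m(y)$. Since $m(y+s(1,\dots,1))=m(y)+2s$, this subgradient has the form $(0,\lambda)$ with $\sum_j\lambda_j=2$. Fix an index $i$ with $\lambda_i\le2/N$.

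*Step 3: decomposition along that coordinate.* Let $\hat y$ be $y$ with its $i$th coordinate deleted. Considering whether $y_i$ lies below, between or above the extreme coordinates of $\hat y$, we find

$$m(y)=m(\hat y)+\rho\big(y_i-\tfrac12m(\hat y),\,d(\hat y)\big).$$

Since $d(\hat y)\le d(y)$, it follows that $H=K\circ\Psi+m(\hat y)$, where

$$\Psi(x,y):=\big(x,\ \|x\|+d(y),\ y_i-\tfrac12m(\hat y),\ d(\hat y)\big).$$

The term $m(\hat y)$ depends on neither $x$ nor $y_i$. So (E1) and (E3) give $(0,\lambda')\in\partial(K\circ\Psi)(0,0)$ with $\lambda'_i=\lambda_i$.

By (E5), $(0,\lambda')$ is a finite convex combination $\sum_\nu\alpha_\nu(p_\nu,q_\nu)$ with $(p_\nu,q_\nu)\in\partial_C\langle k_\nu,\Psi\rangle(0,0)$. Here the points $k_\nu=(a_\nu,b_\nu,\theta_\nu,\kappa_\nu)$ and their average $(a,b,\theta,\kappa):=\sum_\nu\alpha_\nu k_\nu$ all belong to $\partial K(0)$. Up to a function of $\hat y$,

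$$\langle k_\nu,\Psi\rangle=\langle a_\nu,x\rangle+\theta_\nu y_i+b_\nu\big(\|x\|+d(y)\big),$$

and $d$ is $\frac12$-Lipschitz in $y_i$. Therefore (2.1) and (4.3) give

$$\|p_\nu-a_\nu\|\le\eta+\theta_\nu,\qquad|(q_\nu)_i-\theta_\nu|\le\tfrac12(\eta+\theta_\nu).$$

Averaging yields $\|a\|\le\eta+\theta$ and $\theta\le2\lambda_i+\eta\le4/N+\eta$. The second inequality in (4.3) now gives

$$c\le\eta+(2\Lambda+3)(\eta+4/N).$$

It remains to let $N\to\infty$. △

We next record the scales at which $\partial$ misses an approximate local minimum of some function. Call $J\subset\mathbb N$ *overlooked* by $\partial$ if there are a finite-dimensional normed space $Z$, a subspace $L$, a Lipschitz function $g\colon Z\to\mathbb R$, a number $r>0$, and points $z_n\in Z$ for $n\in J$, such that

$$\|z^*|_L\|\ge1\quad\text{for all }z^*\in\partial g(0),\tag{4.4}$$

$$\|z_n\|\le2^{-n}/r,\qquad g(z_n+x)\ge g(z_n)-\tfrac14\|x\|\quad\text{for all }x\in r2^{-n}\mathbb B_L.\tag{4.5}$$

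**Lemma 4.2 (gluing of scales).** *If $\partial$ is exact, then no finite union of overlooked sets is cofinite.*

**Proof.** Suppose that overlooked sets $J_1,\dots,J_k$, with data $Z_i,L_i,g_i,z_{in}$, cover all large integers. We may assume that each set is listed three times, that the $g_i$ have a common Lipschitz constant $\ell$, and that $r=2^{-p}$ with $p\in\mathbb N$ is common to all. Fix an integer $T$ so large that $\eta:=2k\ell/T\le1$. We build a function to which Lemma 4.1 applies.

*Step 1: construction.* Put

$$t_j:=2^{-jT},\qquad I_j:=[t_{j+1},t_{j-1}],\qquad n_j:=(j-1)T-p,$$

so that $r2^{-n_j}=t_{j-1}$. For all $j\ge j_0$, with $j_0$ large, choose $i(j)$ with $n_j\in J_{i(j)}$. Using the three copies according to $j\bmod 3$, arrange that $i(j)\ne i(j')$ when $0<|j-j'|\le2$. For $t>0$, let

$$w_i(t):=\sum_{j\ge j_0,\ i(j)=i}\big(1-|j+T^{-1}\log_2t|\big)_+,$$

and let $w_i(0):=0$. The $j$th summand vanishes outside $I_j$. We have $0\le w_i\le1$, $\sum_iw_i=1$ on $(0,t_{j_0}]$, and $|w_i'(t)|\le2/(Tt)$ almost everywhere.

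Define $\zeta_i(t):=z_{in_j}$ for $t\in I_j$ with $i(j)=i$, and $\zeta_i(t):=0$ for $t\le0$. On this domain $\|\zeta_i(t)\|\le4^Tr^{-2}|t|$, and points of different intervals $I_j$ differ by a factor of at least two. Hence $\zeta_i$ is Lipschitz there, and it extends to a Lipschitz curve $\mathbb R\to Z_i$. Its Lipschitz constant depends on $T$ but will not enter the estimates.

Give $E:=\prod_iL_i$ the maximum norm. Put $\tau:=\max\{t,\|x\|\}$ and $W_i(x,t):=w_i(\tau)x_i$. For any two points $(x,t)$ and $(x',t')$,

$$\big\|W_i(x,t)-W_i(x',t')-w_i(\max\{\tau,\tau'\})(x_i-x_i')\big\|\le\tfrac2T|\tau-\tau'|.\tag{4.6}$$

Indeed, if $\tau'\le\tau$, the left side equals $|w_i(\tau)-w_i(\tau')|\,\|x_i'\|$, and $\|x_i'\|\le\tau'$. In particular, $W_i$ is Lipschitz, with constant $3$ in $x$. Now set

$$F(x,t):=\big(W_i(x,t)+\zeta_i(t)\big)_{i=1}^k,\qquad g(z):=\sum_ig_i(z_i),$$

$$G(x,t):=g(F(x,t))-g(F(0,t))+\tfrac14\|x\|.$$

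*Step 2: the hypotheses of Lemma 4.1.* Condition (b) holds with $\Lambda:=3k\ell+1$. For $\|x\|\le t\le t_{j_0}$, the function $G-\frac14\|x\|$ is the sum of the terms

$$g_i\big(\zeta_i(t)+w_i(t)x_i\big)-g_i(\zeta_i(t)).\tag{4.7}$$

The $i$th term vanishes unless $t\in I_j$ for some $j$ with $i(j)=i$. On such an interval $\zeta_i(t)=z_{in_j}$ and $\|w_i(t)x_i\|\le t_{j-1}=r2^{-n_j}$. By (4.5), the term is at least $-\frac14w_i(t)\|x\|$, and summation gives (a). By (4.6), the term (4.7) is $(2\ell/T)$-Lipschitz in $t$ on each such interval. It is continuous and vanishes outside these intervals, so (c) holds with our $\eta$.

*Step 3: a lower bound for the subgradients of $G$.* Take $(a,b)\in\partial(g\circ F)(0,0)$, and let $S\subset\partial g(0)$ be the convex set from (E5). By Proposition 2.3(iii) and (4.4), the convex set $\{z_i^*|_{L_i}\mid z^*\in S\}$ misses the open unit ball of $L_i^*$. Separation gives a unit vector $v_i\in L_i$ with $\langle z_i^*,v_i\rangle\ge1$ for all $z^*\in S$.

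Put $v:=(v_1,\dots,v_k)$. Since $\|z_i^*\|\le\ell$, estimate (4.6) gives

$$\langle z^*,F(x+sv,t)-F(x,t)\rangle\ge(1-\eta)s$$

for all $z^*\in S$, all $(x,t)$ near the origin, and all small $s>0$. By (2.1) and (E5), $\|a\|\ge\langle a,v\rangle\ge1-\eta$.

The function $G-g\circ F$ is $\frac14$-Lipschitz in $x$. Thus (E1) and (E3) show that $\|a\|\ge\frac34-\eta$ for every $(a,b)\in\partial G(0,0)$. Lemma 4.1 then gives

$$\tfrac34\le(2\Lambda+5)\,\frac{2k\ell}T.$$

This fails for large $T$, because $k$, $\ell$ and $\Lambda$ do not depend on $T$. △

**Theorem 4.3 (lower bound for exact subdifferentials).** *For every exact subdifferential $\partial$ there is a free ultrafilter $\mathcal U$ on $\mathbb N$ with $\partial_{\mathcal U}\subset\partial$.*

**Proof.** By Lemma 4.2, the complements of the overlooked sets, together with the cofinite sets, have the finite intersection property. Let $\mathcal U$ be an ultrafilter containing all of them. It is free and contains no overlooked set.

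Suppose that $x^*\in\partial_{\mathcal U}\varphi(\bar x)\setminus\partial\varphi(\bar x)$ for a function $\varphi$ on some Banach space $X$. By Proposition 2.3(i) we may assume that $\bar x=0$, $x^*=0$, and $\varphi$ is globally Lipschitz. Since $\partial\varphi(0)$ is weak\* closed, there are $L\in\mathcal F(X)$ and $c>0$ such that $\|z^*|_L\|\ge c$ for all $z^*\in\partial\varphi(0)$.

Apply Lemma 3.2 to the functions $\varphi_n$, with $q=0$ and $\varepsilon=c/4$. We obtain $u\in X$, $r>0$, $J\in\mathcal U$, and points $u_n\in u+r\mathbb B_L$. The points $z_n:=2^{-n}u_n$, $n\in J$, satisfy

$$\varphi(z_n+x)\ge\varphi(z_n)-\tfrac c4\|x\|\quad\text{for }x\in r2^{-n}\mathbb B_L.$$

Give $Z:=L+\mathbb Ru$ the norm $c\|\cdot\|$ and put $g:=\varphi|_Z$. Then (4.4) holds by (E4), and (4.5) holds after decreasing $r$. Thus $J$ is overlooked, a contradiction. △

To identify the minimal elements, we compare different ultrafilters. Let $\mathbb N^*:=\beta\mathbb N\setminus\mathbb N$ be the compact space of free ultrafilters. Its basic open sets are $\{\mathcal U\mid J\in\mathcal U\}$, and its cardinality is $2^{\mathfrak c}$, where $\mathfrak c$ is the cardinality of $\mathbb R$; see [5]. The integers act on $\mathbb N^*$ by the homeomorphisms

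$$\mathcal U+k:=\big\{J\subset\mathbb N\ \big|\ \{n\mid n+k\in J\}\in\mathcal U\big\}.$$

Let $O(\mathcal U)$ be the closure of the orbit of $\mathcal U$. A *minimal set* is a minimal nonempty closed invariant subset of $\mathbb N^*$. By compactness and Zorn's lemma, every $O(\mathcal U)$ contains one.

**Theorem 4.4 (classification of minimal exact subdifferentials).**

(i) *$\partial_{\mathcal V}\subset\partial_{\mathcal U}$ if and only if $\mathcal V\in O(\mathcal U)$.*

(ii) *The minimal exact subdifferentials are precisely the $\partial_{\mathcal U}$ with $\mathcal U$ in a minimal set. Two such ultrafilters give the same subdifferential if and only if they lie in the same minimal set. Every exact subdifferential contains a minimal one.*

(iii) *There are exactly $2^{\mathfrak c}$ minimal exact subdifferentials. In particular, there is no least exact subdifferential.*

**Proof.** (i) We have $\varphi_{\mathcal U+k}(u)=2^k\varphi_{\mathcal U}(2^{-k}u)$, so $R_L(\varphi_{\mathcal U+k})=R_L(\varphi_{\mathcal U})$. If $\mathcal V\in O(\mathcal U)$, then $\varphi_{\mathcal V}$ is the pointwise limit of a net of such functions. Lemma 3.2 gives $R_L(\varphi_{\mathcal V})\subset R_L(\varphi_{\mathcal U})$ for all $L$, and hence $\partial_{\mathcal V}\subset\partial_{\mathcal U}$.

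For the converse, associate with each $J\subset\mathbb Z$ the function

$$\psi_J(x):=\operatorname{dist}\Big(x;\ \mathbb R\setminus\bigcup_{n\in J}(2^{-n-1},2^{-n})\Big).$$

For $J\subset\mathbb N$, its blow-up at $0$ along $\mathcal U$ is $\psi_{J'}$, where $J':=\{k\in\mathbb Z\mid J\in\mathcal U+k\}$. Consequently

$$1\in\partial_{\mathcal U}\psi_J(0)\iff J\in\mathcal U+k\ \text{ for some }k\in\mathbb Z.\tag{4.8}$$

If $\partial_{\mathcal V}\subset\partial_{\mathcal U}$, then by (4.8) every $J\in\mathcal V$ belongs to some $\mathcal U+k$. This means that $\mathcal V\in O(\mathcal U)$.

(ii) By Theorems 3.3 and 4.3, the minimal exact subdifferentials are the minimal members of the family $\{\partial_{\mathcal U}\}$. By (i), this family is ordered as the sets $O(\mathcal U)$ are ordered by inclusion. All the assertions follow.

(iii) Let $\pi(n):=\lfloor\sqrt n\rfloor$, and denote also by $\pi$ the induced continuous self-map of $\mathbb N^*$. Given $\mathcal W\in\mathbb N^*$, let $\mathcal U$ be its image under $j\mapsto j^2+j$. For each fixed $k$ we have $\pi(j^2+j+k)=j$ for all large $j$. Hence $\pi$ takes the constant value $\mathcal W$ on $O(\mathcal U)$. Different $\mathcal W$ thus give disjoint orbit closures, so there are at least $2^{\mathfrak c}$ minimal sets. There are no more, because minimal sets are pairwise disjoint. △

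The dependence on $\mathcal U$ is already visible on the real line. For $x\ne0$ near $0$, let

$$\alpha(x):=\sin\log\log(1/|x|).\tag{4.9}$$

The function $x\alpha(x)$, extended by $0$ at the origin, is Lipschitz near $0$. Its blow-up is linear with slope $\alpha_{\mathcal U}:=\lim_{n\to\mathcal U}\alpha(2^{-n})$, which can be any number in $[-1,1]$. So no subgradient of this function is common to all exact subdifferentials.

The next result shows that the ultrafilters cannot be replaced by a Borel construction.

**Theorem 4.5 (nonmeasurability of minimal subdifferentials).** *Let $\mathcal L$ be the compact metric space of $1$-Lipschitz functions on $\mathbb R$ that vanish outside $[0,1]$, with the uniform metric. If $\partial$ is a minimal exact subdifferential, then*

$$\{\varphi\in\mathcal L\mid1\in\partial\varphi(0)\}\tag{4.10}$$

*is not universally measurable. Hence every exact subdifferential for which* (4.10) *is Borel or analytic properly contains another exact subdifferential.*

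**Proof.** Write $\partial=\partial_{\mathcal U}$ with $\Sigma:=O(\mathcal U)$ minimal, and let $Q$ be the set of squares. We first show that no $\mathcal V\in\Sigma$ contains $Q$. If one did, minimality would make the relatively open sets $\{\mathcal V'\in\Sigma\mid Q\in\mathcal V'+k\}$, $k\in\mathbb Z$, a cover of $\Sigma$. By compactness, those with $|k|\le k_0$ would suffice. Taking $\mathcal V'=\mathcal V+k_0+1$ gives $Q\in\mathcal V+j$ for some $j\ge1$. Then the finite set $Q\cap(Q-j)$ belongs to $\mathcal V$, which is impossible.

Since $\pi(n-1)=\pi(n)$ for $n\notin Q$, it follows that $\pi(\mathcal U+k)=\pi(\mathcal U)=:\mathcal W$ for all $k$. By (4.8),

$$1\in\partial\psi_{\pi^{-1}(B)}(0)\iff B\in\mathcal W.$$

The map $B\mapsto\psi_{\pi^{-1}(B)}$ from $\{0,1\}^{\mathbb N}$ to $\mathcal L$ is continuous. The preimage of (4.10) under this map is the free ultrafilter $\mathcal W$. By Sierpiński's theorem [16], a free ultrafilter is not measurable for the fair coin-tossing measure. △

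**Remark 4.6 (the role of the axioms).** Theorem 4.3 fails without (E5). Choose $\mathcal U,\mathcal V$ with $\alpha_{\mathcal U}=1$ and $\alpha_{\mathcal V}=-1$, and put $\partial\varphi(\bar x):=R\big(\frac12(\varphi_{\mathcal U}+\varphi_{\mathcal V})\big)$. The proof of Theorem 3.3 gives (E1)–(E4). At the origin this subdifferential assigns $\{0\}$ to $x\alpha(x)$ and $\{1\}$ to $x\alpha(x)^2$, so it contains no $\partial_{\mathcal W}$.

The theorem also fails without (E2). The construction $-\partial_{\mathcal U}(-\varphi)$ satisfies the other axioms and assigns $\{-1,1\}$ to $|x|$ at $0$.

## 5 Fréchet Subgradients and Necessary Conditions in Difference Programming

We return to the setting of [13] and ask for which functions an exact calculus can use Fréchet subgradients alone. The answer does not involve ultrafilters.

**Theorem 5.1 (when Fréchet subgradients belong to an exact calculus).** *Let $\varphi^\gamma\colon X_\gamma\to\mathbb R$, $\gamma\in\Gamma$, be Lipschitz around points $\bar x_\gamma$ of Banach spaces. Let $\sigma^\gamma$ be the support function of $\widehat\partial\varphi^\gamma(\bar x_\gamma)$, and let $\varphi_n^\gamma$ be the difference quotients in* (1.4). *The following are equivalent.*

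(a) *Some exact subdifferential satisfies $\partial\varphi^\gamma(\bar x_\gamma)=\operatorname{cl}^*\widehat\partial\varphi^\gamma(\bar x_\gamma)$ for all $\gamma$, where $\operatorname{cl}^*$ is the weak\* closure.*

(b) *All the sets $\widehat\partial\varphi^\gamma(\bar x_\gamma)$ are nonempty, and for every finite list of indices $\gamma_j$ and vectors $u_j\in X_{\gamma_j}$,*

$$\liminf_{n\to\infty}\ \max_j\big[\varphi^{\gamma_j}_n(u_j)-\sigma^{\gamma_j}(u_j)\big]\le0.$$

**Proof.** Assume (a), and take $\mathcal U$ from Theorem 4.3. Then $\emptyset\ne R(\varphi^\gamma_{\mathcal U})\subset\operatorname{cl}^*\widehat\partial\varphi^\gamma(\bar x_\gamma)$. By Lemma 3.1(i) with $L=\mathbb Ru$, the derivative of $s\mapsto\varphi^\gamma_{\mathcal U}(su)$ is at most $\sigma^\gamma(u)$ wherever it exists. Integration gives $\varphi^\gamma_{\mathcal U}\le\sigma^\gamma$, and (b) follows.

Assume (b). Any finitely many of the sets $\{n\mid\varphi_n^\gamma(u)<\sigma^\gamma(u)+\varepsilon\}$, $\varepsilon>0$, have infinite intersection, so some free ultrafilter $\mathcal U$ contains all these sets. Then $\varphi^\gamma_{\mathcal U}\le\sigma^\gamma$, and the reverse inequality follows from (1.1). The convex function $\sigma^\gamma$ is its own blow-up at $0$. Hence Theorem 3.3(i) gives

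$$\partial_{\mathcal U}\varphi^\gamma(\bar x_\gamma)=\partial_{\mathcal U}\sigma^\gamma(0)=\operatorname{cl}^*\widehat\partial\varphi^\gamma(\bar x_\gamma).\qquad\triangle$$

Condition (b) is a joint condition on the family. With $\alpha$ from (4.9), each of the two functions $|x|(1\pm\alpha(x))$ satisfies it alone, with Fréchet subdifferential $\{0\}$ at the origin. The pair does not, and its sum is $2|x|$.

We can also describe the subgradients that no exact calculus may omit.

**Corollary 5.2 (unavoidable subgradients).** *Let $\dim X<\infty$ and let $\varphi$ be Lipschitz around $\bar x$. Then $x^*\in\partial\varphi(\bar x)$ for every exact $\partial$ if and only if the following holds. For each $\varepsilon>0$ there is $r>0$ such that, for every sufficiently small $t>0$, some $z\in\bar x+t\mathbb B_X$ satisfies*

$$\varphi(z+x)\ge\varphi(z)+\langle x^*,x\rangle-\varepsilon\|x\|\quad\text{whenever }\|x\|\le rt.\tag{5.1}$$

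**Proof.** By Theorems 3.3 and 4.3, the first property says that $x^*\in\partial_{\mathcal U}\varphi(\bar x)$ for all $\mathcal U$. Assume it and fix $\varepsilon$. For each $\mathcal U$, Lemma 3.2 gives a set $J\in\mathcal U$ on which (3.2) holds for the functions $\varphi_n$, with $L=X$ and $q=x^*$. By compactness of $\mathbb N^*$, finitely many of these sets cover all large integers. So there are $C,r_0>0$ such that, for all large $n$, the inequality in (5.1) holds for $\|x\|\le r_02^{-n}$ at some point $z$ within $C2^{-n}$ of $\bar x$. Given small $t$, choose $n$ with $C2^{-n}\le t<2C2^{-n}$. Then (5.1) holds with $r:=r_0/(2C)$.

Conversely, let $z_n$ satisfy (5.1) for $t=2^{-n}$, and put $u:=\lim_{n\to\mathcal U}2^n(z_n-\bar x)$. Passing to the limit gives the same inequality for $\varphi_{\mathcal U}$ at $u$, for $\|x\|\le r$. By Proposition 2.1, $\operatorname{dist}(x^*;R(\varphi_{\mathcal U}))\le\varepsilon$. Now let $\varepsilon\downarrow0$. △

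For directionally differentiable functions the choice of ultrafilter disappears.

**Corollary 5.3 (the smallest exact subdifferential of a DC-function).** *Let $\varphi$ be Lipschitz around $\bar x$ and directionally differentiable at $\bar x$.*

(i) *Every exact subdifferential contains $R(\varphi'(\bar x;\cdot))$ at $\bar x$, and every minimal one equals this set. If $\dim X<\infty$, it is the limiting subdifferential of $\varphi'(\bar x;\cdot)$ at $0$.*

(ii) *Suppose that $\dim X<\infty$ and $\varphi=\varphi^1-\varphi^2$ with both functions finite and convex. Let $P_i(u)$ be the set of maximizers of $\langle\cdot,u\rangle$ on the convex subdifferential of $\varphi^i$ at $\bar x$. Then the set in* (i) *equals*

$$\operatorname{cl}\bigcup_{u\in X}\ \bigcap_{x^*\in P_2(u)}\big[P_1(u)-x^*\big].\tag{5.2}$$

**Proof.** Every blow-up equals $h:=\varphi'(\bar x;\cdot)$, and $\widehat\partial h(su)=\widehat\partial h(u)$ for $s>0$. So (i) follows from Theorems 4.3 and 4.4. In (ii), $h'(u;\cdot)$ is the difference of the support functions of $P_1(u)$ and $P_2(u)$. In finite dimensions, $q\in\widehat\partial h(u)$ means $q\le h'(u;\cdot)$, which is equivalent to $q+P_2(u)\subset P_1(u)$. △

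The term $u=0$ in (5.2) is the right-hand side of (1.3). The other terms, and the closure, are precisely what an exact calculus has to add. The result can be strictly smaller than $\partial_M\varphi(\bar x)\cap\partial_{MP}\varphi(\bar x)$. For $\varphi(x,y)=-\max\{|x|,y^2\}$ at the origin, (5.2) equals $\{(\pm1,0)\}$, whereas that intersection also contains $(0,0)$.

Finally, consider the difference program

$$\text{minimize }\ \varphi(x)-\vartheta(x)\quad\text{subject to }\ \psi_i(x)\le0,\ \ i=1,\dots,m,\quad x\in\Omega.\tag{5.3}$$

**Corollary 5.4 (necessary conditions in arbitrary Banach spaces).** *Let $\bar x$ be a local solution of* (5.3), *where $\Omega$ is any subset of a Banach space, $\varphi$ and the $\psi_i$ are $\ell$-Lipschitz around $\bar x$, and $\vartheta$ is finite at $\bar x$. For every $x^*\in\widehat\partial\vartheta(\bar x)$ and every $\mathcal U\in\mathbb N^*$ there are $\lambda_0,\dots,\lambda_m\ge0$ with sum $1$ such that $\lambda_i\psi_i(\bar x)=0$ for $i\ge1$ and*

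$$\lambda_0x^*\in\partial_{\mathcal U}\Big(\lambda_0\varphi+\sum_{i=1}^m\lambda_i\psi_i\Big)(\bar x)+(\ell+\|x^*\|)\,\partial_{\mathcal U}\operatorname{dist}(\cdot;\Omega)(\bar x).\tag{5.4}$$

**Proof.** Let $\mu(x)$ be the maximum of $\varphi(x)-\varphi(\bar x)-\langle x^*,x-\bar x\rangle$ and the functions $\psi_i(x)$ that are active at $\bar x$. Optimality and (1.1) give $\mu(x)\ge-o(\|x-\bar x\|)$ for $x\in\Omega$. Near $\bar x$ the function $\mu$ is Lipschitz with constant $\kappa:=\ell+\|x^*\|$. Comparing any $x$ near $\bar x$ with almost nearest points of $\Omega$, we get

$$0\in\widehat\partial\big(\mu+\kappa\operatorname{dist}(\cdot;\Omega)\big)(\bar x).$$

Now apply Theorem 3.3, using the coordinate maximum as the outer function in the chain rule. △

By Theorem 4.3, the conditions (5.4), taken over all $\mathcal U$, imply the condition of the same form for every exact subdifferential. Thus no other choice of exact subdifferential can sharpen them.
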